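# Limits to design-based doubly robust integration of nonprobability and probability survey data

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust (DR) intervals for a finite population mean have design-based coverage when the selection model is correct. When only the outcome model is correct, their coverage is an average over populations. We study the cost of closing this gap.

Suppose that outcomes lie in $[0,1]$, the population has size $N$ and both sampling fractions are of order $f$. Participation is ignorable, but its probabilities depart from the selection model with relative root mean square error $\tau$. We require design-based coverage outside a fraction $e^{-L}$ of populations, where $1\le L\le N$.

When the outcome is observed in both samples and $fL$ and $f\tau^2L$ diverge, we bound the length of every interval from below, under regularity conditions that allow complex designs. For simple random sampling of identically distributed individuals the bound is sharp. It then limits efficiency relative to the Hajek estimator to $1+O(f)$, whereas the combined estimator of Seaman et al. (2025) can reach 2.

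When the outcome is observed only in the nonprobability sample, the outcome model is linear, $f\tau^2L\to\infty$ and two growth restrictions hold, the minimax half-length is asymptotic to $\tau\{L/(2N)\}^{1/2}$. For $s$-Hölder participation probabilities on well-separated $d$-dimensional covariates, with $s\le1$, $s<d/2$, fixed sampling fractions and $L=o(N)$, root-$N$ intervals exist exactly when $L=O(N^{2s/d})$. We also extend the Godambe–Joshi bound to a finite-sample trade-off between mean squared error and design bias.

## 1 Introduction

Design-based inference makes statements about the population that was actually sampled, without averaging over hypothetical outcomes. For a nonprobability sample, such statements rest on a selection model for the participation probabilities. DR estimators add an outcome model, and remain consistent if either model is correct [5, 11].

Seaman et al. (2025) [19] distinguish two kinds of inference for these estimators. Their design-based inference needs a correct selection model. Their model-design-based inference, which averages over the outcomes, needs only one correct model if the Kim–Haziza fitting method is used. Extending Gao and Yang (2023) [8], they also combine a DR estimator with the Hajek estimator from the probability sample. They show that, with both models correct, this can at most double the efficiency of the better component. We ask whether inference can be both design-based and doubly robust, and whether this efficiency gain then survives.

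Later work does not settle this. The debiased machine learning estimators in [20] use model-design-based inference. Morikawa and Kim (2026) [16] obtain a superpopulation efficiency bound under a correct selection model, and a second estimator that needs no such model and is optimal in a restricted class. Chiba and Morikawa (2026) [6] obtain bounds for finite population targets under known designs. Kim and Tam (2021) [12] and Čiginas et al. (2026) [7] achieve design-based validity by treating the nonprobability sample as a fully enumerated stratum, which makes no use of ignorability.

For particular estimators, the design bias is known to be a population covariance between outcomes and participation probabilities [3, 17]; see also [15]. Lumley (2017) [14] shows that contiguous misspecification can remove the advantage of model-efficient estimators over design-based ones. We know of no earlier lower bound for all intervals that must have design-based coverage under ignorable but misspecified selection. Our construction borrows the randomly perturbed selection probabilities of Robins and Ritov (1997) [18]. Here, however, the parametric outcome model is correct, and ordinary model-design-based intervals are available.

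Section 2 sets out the framework. Section 3 treats an outcome observed only in the nonprobability sample, with a linear outcome model. Section 4 treats an outcome observed in both samples and gives conditions under which ignorability is of no asymptotic use for design-based inference. Section 5 gives a finite-sample bound, and Section 6 discusses the implications. Proofs are in the appendices.

## 2 Sampling framework

Individual $i$ $(i=1,\dots,N)$ has a vector $X_i$ of recorded covariates, an outcome $Y_i\in[0,1]$ and a probability $\pi_i^B$ of joining the nonprobability sample, Sample B. Write $\mathcal F=\{(X_i,Y_i,\pi_i^B)\}_{i\le N}$ for the population. The target is $\bar Y=N^{-1}\sum_iY_i$.

Given $\mathcal F$, the indicators $R_i^B$ of membership of Sample B are independent Bernoulli$(\pi_i^B)$ variables. The probability sample, Sample A, has indicators $R_i^A$ and a known design with inclusion probabilities $\pi_i^A$. It is drawn independently of $\mathcal F$ and Sample B, with frame variables such as strata and clusters held fixed. Covariates are observed on both samples. Our lower bounds allow the analyst to see both indicators for every individual, so they apply even when the samples can be linked.

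A superpopulation law $P$ generates the individuals independently. They need not be identically distributed, and any of their variables may be nonrandom. Every law under which we require validity is ignorable: $Y_i$ and $\pi_i^B$ are independent given $X_i$.

Fix $\gamma\in(0,1/2)$ and let $z$ be the upper $\gamma/2$ standard normal quantile. An interval $I$ is **$(\gamma,\delta)$-valid** under $P$ if
$$
P\big\{\Pr(\bar Y\in I\mid\mathcal F)<1-\gamma\big\}\le\delta .
$$
The inner probability is the design-based coverage. Taking $\delta\to0$ is a weak version of the usual design-based requirement, since it excuses populations that are atypical under the model. Put $L=\log(1/\delta)$. We assume $1\le L\le N$.

All laws and parameters may depend on $N$, and $c$ and $C$ denote positive constants that do not. Sections 3 and 4 use the following condition.

**Condition A.** There is $f\in(0,1]$ such that $n=Nf\to\infty$, $cf\le\pi_i^A\le\min(Cf,1-c)$ for all $i$, and
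$$
\operatorname{Var}\Big(\frac1N\sum_i\frac{R_i^A}{\pi_i^A}a_i\Big)\le\frac Cn\qquad\text{for all constants }|a_i|\le1 .
$$

The variance bound holds, for example, for simple random sampling and for two-stage simple random sampling of equal-sized clusters with a bounded take per cluster. Constant $f$ is the asymptotic regime of [19], while $f\to0$ describes small sampling fractions.

Finally, let $\nu_\tau$ be the two-point distribution with mean 1 and variance $\tau^2$ whose support is $\{1-\tau,1+\tau\}$ if $\tau\le1/2$, and $\{1/2,\,1+2\tau^2\}$ otherwise.

## 3 DR intervals when $Y$ is observed only on Sample B

In this section the covariates are nonrandom. Both models use a vector $X_i^*$ of fixed dimension that includes an intercept, with $|X_i^*|\le C$ and with the smallest eigenvalue of $N^{-1}\sum_iX_i^*X_i^{*\top}$ at least $c$. The outcome model is $E(Y_i)=\beta^\top X_i^*$. The selection model is
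$$
p_i(\alpha)=\operatorname{expit}(\log f+\alpha^\top X_i^*).
$$

### 3.1 Participation probabilities without smoothness

Let $\Pi(\tau)$ be the set of vectors $\pi^B$ for which there is an $\alpha^*$, with $|\alpha^*|\le C$, such that the ratios $r_i=\pi_i^B/p_i(\alpha^*)$ satisfy
$$
\sum_i(r_i-1)X_i^*=0,\qquad \frac1N\sum_i(r_i-1)^2\le\tau^2,\qquad \min_ir_i\ge\frac14 . \tag{1}
$$
The first equation makes $\alpha^*$ the population calibration fit. Thus $\tau$ bounds the relative error of the fitted selection model.

Let $\mathcal M(\tau)$ consist of the laws with nonrandom $\pi^B\in\Pi(\tau)$ under which at least one model is correct. That is, either $r_i=1$ for all $i$, or $E(Y_i)=\beta^\top X_i^*$ for some $\beta$ and all $i$. For a class $\mathcal M$, let $h^*(\mathcal M)$ be the infimum of the numbers $h$ for which some estimator $T$ makes $T\pm h$ $(\gamma,\delta)$-valid under every law in $\mathcal M$.

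With a linear outcome model, the Kim–Haziza estimator studied in [19] reduces to
$$
\hat\mu_{\rm KH1}=\frac1N\sum_i\frac{R_i^BY_i}{p_i(\hat\alpha)},\qquad\text{where}\quad \sum_i\Big\{\frac{R_i^B}{p_i(\hat\alpha)}-\frac{R_i^A}{\pi_i^A}\Big\}X_i^*=0. \tag{2}
$$
Estimators are set to zero on samples for which they are undefined.

**Theorem 1.** *Assume the setting of this section and Condition A. If $f\tau^2\le1/2$, $(1+\tau^2)L=o(N)$ and $f\tau^2L\to\infty$, then*
$$
h^*\{\mathcal M(\tau)\}=\{1+o(1)\}\;\tau\sqrt{\frac{\log(1/\delta)}{2N}} .
$$
*An interval centred at $\hat\mu_{\rm KH1}$ attains this half-length asymptotically.*

This half-length is of larger order than $n^{-1/2}$. In particular, when $f$ and $\tau$ are fixed, root-$N$ design-based DR inference is impossible however slowly $\delta$ tends to zero. A data-dependent length does not help. The proof gives a law, with both models correct, under which every valid interval is asymptotically at least this long with probability at least $1-2\gamma-o(1)$.

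### 3.2 Smooth participation probabilities

Smoothness permits an improvement. Take $f=1$, so that both sampling fractions are of constant order, and fix $\tau>0$. Suppose that $X_i\in[0,1]^d$ and that, for $i\ne j$,
$$
|X_i-X_j|\ge cN^{-1/d},\qquad |X_i^*-X_j^*|\le C|X_i-X_j| .
$$
Let $\mathcal M_s$ contain the laws in $\mathcal M(\tau)$ for which either the selection model is correct or $|\pi_i^B-\pi_j^B|\le C|X_i-X_j|^s$ for all $i,j$.

Order the covariate values cyclically along a Hilbert curve. Let $D(j)$ be the nearest member of Sample B strictly preceding $j$ in this order, going once round the cycle if necessary. Let $\hat\beta$ be the least squares estimate from Sample B, and define
$$
\hat\mu_{\rm HD}=\frac1N\sum_j\frac{R_j^A}{\pi_j^A}\left[\hat\beta^\top X_j^*+\frac{p_j(\hat\alpha)}{p_{D(j)}(\hat\alpha)}\big\{Y_{D(j)}-\hat\beta^\top X^*_{D(j)}\big\}\right]. \tag{3}
$$
This is a sequential hot deck [2] applied to residuals, and it uses sampled individuals only. It is related to bias-corrected matching [1], whose match counts are known to estimate inverse probability weights [13]. The ratio of fitted probabilities keeps the design bias small for arbitrary outcomes when the selection model is correct.

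**Theorem 2.** *Assume the setting of this subsection and Condition A. Let $0<s\le1$, $2s<d$ and $L=o(N)$. Then, for large $N$,*
$$
h^*(\mathcal M_s)\le CN^{-1/2}\big(1+N^{-s/d}L^{1/2}\big),
$$
*and an interval centred at $\hat\mu_{\rm HD}$ achieves this bound. If $LN^{-2s/d}\to\infty$, the reverse inequality holds with another constant. Hence $h^*(\mathcal M_s)=O(N^{-1/2})$ if and only if $\log(1/\delta)=O(N^{2s/d})$.*

## 4 Using data on $Y$ from both samples

We now let $Y$ be observed on Sample A too. The covariates may be random and the two models are arbitrary.

Let $P_0$ be a law under which both models are correct, with $\pi_i^B=p_i=p(X_i)$ and $E(Y_i\mid X_i)=m(X_i)$. Let $P_\tau$ have the same distribution of covariates and outcomes, but with
$$
\pi_i^B=p_iU_i,
$$
where the $U_i$ are independent draws from $\nu_\tau$, independent of the covariates and outcomes. We assume that $p_iU_i\le1$ almost surely. The outcome model remains correct under $P_\tau$, and the data have the same distribution as under $P_0$.

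One may regard $U_i$ as a covariate that is unrecorded and appears in neither model, which the framework of [19] permits. No unrecorded covariate is needed if the $X_i$ are almost surely distinct. In that case, validity whenever $\pi_i^B/p_i$ is a function of $X_i$ with values in the support of $\nu_\tau$ implies validity under $P_\tau$ (Lemma A2).

Define $\omega_i=1/\pi_i^A-1$, $q_i=P_0(R_i^B=0)$, $\sigma_i^2=\operatorname{Var}_0(Y_i\mid R_i^B=0)$ and
$$
V_*=\frac1{N^2}\sum_iq_i\,\omega_i\,\sigma_i^2 . \tag{4}
$$
This is the Godambe–Joshi variance [9] for estimating the part of the population outside Sample B from Sample A alone.

**Condition B.** For all $i$, $cf\le p_i\le\min(Cf,1-c)$ almost surely and $\sigma_i^2\ge c$.

Let $P_{\tau,\theta}$ be obtained from $P_\tau$ by reweighting the law of each $(X_i,Y_i)$ in proportion to $\exp(\theta\omega_iY_i)$. Suppose that $Y$ is binary, the outcome model is logistic with an intercept, and Sample A is self-weighting. Then the reweighting changes only the intercept and the covariate distribution, so the outcome model is correct for every $\theta$.

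**Theorem 3.** *Assume Conditions A and B, and let $f\tau^2L\to\infty$. Suppose that either*

*(i) $I$ is $(\gamma,\delta)$-valid under $P_\tau$, and $fL\to\infty$; or*

*(ii) $I$ is $(\gamma,\delta)$-valid under $P_{\tau,\theta}$ for every real $\theta$.*

*If, for a constant $h$, the half-length of $I$ is at most $hV_*^{1/2}$ with $P_0$-probability tending to one, then $h\ge z$.*

For fixed $f$ and $\tau>0$, the growth conditions say only that $\delta\to0$. Case (i) then applies even to an analyst who knows $m$ and $p$ exactly. Case (ii) also covers very small sampling fractions with concentrated participation, for which $f\tau^2$ stays bounded away from zero.

The reason for the bound is that the realised $U_i$ and $Y_i$ may be correlated by chance. A population with such a correlation yields data that look like data from nonignorable selection. As $\delta$ decreases, the interval must allow for larger correlations, until Sample B says nothing useful about the outcomes of the individuals outside it.

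To show sharpness, suppose that the individuals are identically distributed and that Sample A is a simple random sample of size $n$. Put $\epsilon_i=Y_i-m(X_i)$. With its nuisance functions set at their true values, the combined estimator of [19] with weight $w\in[0,1]$ is
$$
T_w=\frac1n\sum_iR_i^A(Y_i-w\epsilon_i)+\frac wN\sum_i\frac{R_i^B\epsilon_i}{p_i}.
$$
Write $V_w=E_0(T_w-\bar Y)^2$.

**Theorem 4.** *Assume Conditions A and B, identically distributed individuals and simple random sampling. Fix $h>z$.*

*(a) There is an interval whose design-based coverage is at least $1-\gamma$ for every population when $N$ is large, and whose half-length is at most $hV_*^{1/2}$ with $P_0$-probability tending to one.*

*(b) If $f\tau^2L\to0$, there is an interval centred at $T_w$ that is $(\gamma,\delta)$-valid under every $P_{\tau,\theta}$ when $N$ is large, and whose half-length is at most $hV_w^{1/2}$ with $P_0$-probability tending to one.*

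The interval in (a) is centred at the post-stratified estimator of Kim and Tam [12], whose design-based validity is known. The new conclusion is that, under the conditions of Theorems 3 and 4, ignorability and a correct outcome model allow no improvement on it.

The Hajek estimator has variance $V_H=(1/n-1/N)\operatorname{Var}(Y)$ here. The greatest possible relative efficiency is therefore
$$
\frac{V_H}{V_*}=\frac{\operatorname{Var}(Y)}{P_0(R^B=0)\operatorname{Var}(Y\mid R^B=0)}=1+O(f). \tag{5}
$$

For example, let $p_i=f\to0$ and let $m$ be constant. Then $V_H/V_{1/2}=2$, the maximum found in [19]. This gain is compatible with design-based validity under the laws $P_{\tau,\theta}$ when $f\tau^2\log(1/\delta)\to0$. All of it is lost, for every method, when $f\tau^2\log(1/\delta)\to\infty$.

## 5 Efficiency gain in finite samples

The transition between these extremes has an exact description under a quadratic criterion. Keep the laws $P_0$ and $P_\tau$, with nonrandom covariates and $Y$ observed on both samples. Let $v_i=\operatorname{Var}(Y_i)$ and
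$$
\kappa_i=\frac{p_i\tau^2}{1-p_i}.
$$
This is the correlation between individual $i$'s participation indicators in two independent repetitions of the nonprobability survey on the same population.

For an estimator $T$, let $b_\tau^2$ and $b_0^2$ be the expectations of the squared design bias $\{E(T\mid\mathcal F)-\bar Y\}^2$ under $P_\tau$ and $P_0$. Its mean squared error is the same under both laws. For $\lambda\ge0$, put
$$
g_i=(1-p_i)\left(\frac1{\omega_i}+\frac{p_i}{1+\lambda\kappa_i}\right)^{-1}.
$$

**Theorem 5.** *Let the covariates be nonrandom, with $0<p_i<1$, $0<\pi_i^A<1$ and $v_i>0$. For every $N$, every design for Sample A and every square-integrable estimator $T$,*
$$
\big\{E(T-\bar Y)^2+\lambda b_\tau^2\big\}^{1/2}\ge\Big(\frac1{N^2}\sum_ig_iv_i\Big)^{1/2}-b_0\max_ig_i^{1/2}. \tag{6}
$$
*Equality holds, with $b_0=0$, for the difference estimator $N^{-1}\sum_i\{m(X_i)+w_i\epsilon_i\}$, where*
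$$
w_i=R_i^B\{1+(1-p_i)\Delta_i\}+(1-R_i^B)\frac{R_i^A}{\pi_i^A}(1-p_i\Delta_i),\qquad \Delta_i=\frac{\omega_i}{1+\lambda\kappa_i+\omega_ip_i}.
$$

The last term in (6) vanishes for estimators that are design-unbiased under the correct selection model. At $\lambda=0$, (6) is then the Godambe–Joshi bound for the union of the samples. As with that bound, the attaining estimator uses the true means of all individuals.

Penalising design bias divides the contribution $p_i$ of Sample B by $1+\lambda\kappa_i$. If $p_i=\pi_i^A=f$ and $\kappa_i=\kappa$, the greatest efficiency of such unbiased estimators, relative to the difference estimator based on Sample A, is exactly
$$
\frac1{1-f}+\frac1{1+\lambda\kappa}.
$$
For small $f$, with $\kappa=1/4$ and $\lambda=3$, this is about 1.57 rather than 2.

## 6 Discussion

Our results do not contradict those of Seaman et al. [19]. They show that the change from design-based to model-design-based inference in that article cannot be avoided in general. Without further restrictions on participation, design-based double robustness can cost either the usual rate of convergence or the efficiency gained from ignorability.

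The governing quantity is $f\tau^2\log(1/\delta)$. It is small when sampling fractions are small and the selection model is only moderately wrong, and Theorem 4(b) then supports the usual interval. It can be appreciable for large administrative sources, or when a small group of habitual volunteers supplies much of the sample. Since $P_0$ and $P_\tau$ give the same distribution of the data, a bound on $\tau$ must come from elsewhere, such as records of repeated participation.

Three questions remain. First, we have not found the shortest interval for a fixed value of $\delta$; Theorem 5 solves only a quadratic analogue. Second, Theorem 3 allows cluster designs, but we have shown its sharpness only for simple random sampling, and Theorem 4(b) uses the true nuisance functions. Third, Theorem 2 does not cover $s>1$ or identify the optimal constant.

## Appendices

For $a\in\mathbb R^N$, write $\|a\|^2=N^{-1}\sum_ia_i^2$. Stochastic orders conditional on $\mathcal F$ are uniform over the populations concerned. We use four standard results; the first three are in [4].

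- **Hoeffding's inequality.** For independent $Y_i\in[0,1]$, $\Pr\{|\sum_ia_i(Y_i-EY_i)|>x\}\le2\exp(-2x^2/\sum_ia_i^2)$.
- **Bernstein's inequality.** A sum of independent centred terms, each bounded by $M$ and with total variance $v$, exceeds $(2vx)^{1/2}+Mx$ in absolute value with probability at most $2e^{-x}$.
- **The Efron–Stein inequality.** The variance of a function of independent variables is at most half the sum of the expected squared changes caused by resampling one variable.
- **Hájek's theorem** [10]. The standardised mean of a simple random sample of bounded values is asymptotically normal if the sampled and unsampled numbers both diverge and the population variance stays bounded away from zero.

### A1 Two lemmas

Call a population *exceptional* if the design-based coverage of $I$ is below $1-\gamma$. This property does not depend on the superpopulation law. So, for any law $Q$ of $\mathcal F$, ignorable or not,
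$$
Q(\bar Y\in I)\ge(1-\gamma)\{1-Q(\text{exceptional})\}. \tag{A1}
$$
The next lemma records two standard change-of-measure inequalities. Here KL is Kullback–Leibler divergence.

**Lemma A1.** *If $Q\ll P$ and $P(E)\le e^{-L}$, then, for every $x$,*
$$
Q(E)\le Q\Big(\log\frac{dQ}{dP}>x\Big)+e^{x-L}\qquad\text{and}\qquad Q(E)\le\frac{\mathrm{KL}(Q\|P)+\log2}{L}.
$$

*Proof.* For the first inequality, split $E$ according to whether $dQ/dP>e^x$. For the second, data processing gives $\mathrm{KL}(Q\|P)\ge Q(E)\log\{1/P(E)\}-\log2$. ∎

**Lemma A2.** *Suppose that the $X_i$ are almost surely distinct. Suppose that $I$ is $(\gamma,\delta)$-valid whenever the covariates and outcomes follow $P_0$ and $\pi_i^B=p_iu(X_i)$, for a measurable $u$ with values in the support of $\nu_\tau$. Then $I$ is $(\gamma,\delta)$-valid under $P_\tau$.*

*Proof.* Fix $N$ and $\eta>0$. Partition the covariate space into cubes so small that the probability of any two individuals sharing a cube is at most $\eta$. Draw the value of $u$ on each cube independently from $\nu_\tau$. The resulting mixture gives the exceptional set probability at most $\delta$, and is within total variation distance $\eta$ of $P_\tau$. Let $\eta\downarrow0$. ∎

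### A2 Proof of Theorem 1

**Upper bound.** Condition on any population with $\pi^B\in\Pi(\tau)$. By (1), $\sum_ir_i=N$ and $\pi_i^B\ge cf$. In particular $\sum_i\pi_i^B\asymp n$.

Let $F(\alpha)$ be $N^{-1}$ times the left side of the estimating equation in (2). By (1) and Condition A, $F(\alpha^*)$ has mean zero and variance $O(1/n)$. Since $1/p_i(\alpha)=1+f^{-1}\exp(-\alpha^\top X_i^*)$, the function $-F$ is the gradient of a convex function with Hessian
$$
\frac1n\sum_iR_i^B\exp(-\alpha^\top X_i^*)X_i^*X_i^{*\top}.
$$
The matrix $n^{-1}\sum_iR_i^BX_i^*X_i^{*\top}$ has entries with variance $O(1/n)$, and its expectation has eigenvalues bounded away from zero. With probability tending to one, the Hessian therefore has eigenvalues at least $c$ throughout the unit ball about $\alpha^*$. Hence, with probability tending to one, there is a unique root, and
$$
|\hat\alpha-\alpha^*|\le C|F(\alpha^*)|=O_p(n^{-1/2}).
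$$

On that ball, $N^{-1}\sum_iR_i^BY_i/p_i(\alpha)$ has Lipschitz constant $O_p(1)$. Its variance at $\alpha^*$ is $O(1/n)$. Consequently
$$
\hat\mu_{\rm KH1}-\bar Y=\frac1N\sum_i(r_i-1)Y_i+O_p(n^{-1/2}).
$$

The leading term is zero if the selection model is correct. If the outcome model is correct, (1) shows that this term has model expectation zero. By Hoeffding's inequality, its absolute value then exceeds $\tau\{\log(2/\delta)/(2N)\}^{1/2}$ with probability at most $\delta$. Thus the half-length
$$
\tau\{\log(2/\delta)/(2N)\}^{1/2}+Cn^{-1/2}
$$
is valid for large $N$, with $C$ depending on $\gamma$. The assumptions imply that $L\to\infty$ and that the second term is negligible relative to the first.

**Lower bound.** Let $I$ be valid throughout $\mathcal M(\tau)$. Fix $\eta\in(0,1)$ and put
$$
\tau'=(1-\eta)\tau,\qquad a=(1-\eta)\{L/(2N)\}^{1/2},\qquad p=p_i(0)=f/(1+f).
$$
Draw the $U_i$ independently from $\nu_{\tau'}$ and set $\pi_i^B=pU_i$. This is at most one because $f\tau^2\le1/2$. The variables $\xi_i=(U_i-1)/\tau'$ have mean 0 and variance 1, and satisfy $|\xi_i|\le\max(1,2\tau')$. Also $a(1+\tau')\to0$.

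We first show that $\pi^B\in\Pi(\tau)$ with probability tending to one. At $\alpha=0$,
$$
N^{-1}\sum_i\{\pi_i^B/p_i(\alpha)-1\}X_i^*=O_p(\tau'N^{-1/2})=o_p(1).
$$
Since $U_i\ge1/2$, the convexity argument above gives a root $\alpha^*=O_p(\tau'N^{-1/2})$. Then $r_i=U_i\{1+O(|\alpha^*|)\}$ uniformly in $i$. Because $\operatorname{Var}(\xi_i^2)=O(1+\tau^2)=o(N)$, we have $\|U-1\|=\tau'\{1+o_p(1)\}$. Hence
$$
\|r-1\|\le\|U-1\|+C\|U\|\,|\alpha^*|=\tau'\{1+o_p(1)\}.
$$
All three requirements in (1) therefore hold with probability tending to one.

Now define four laws, each with this distribution of $U$ and with independent individuals:
$$
P_\pm:\ Y_i\mid U_i\sim\text{Bernoulli}\big(\tfrac12\pm a\tau'\big),\qquad
Q_\pm:\ Y_i\mid U_i\sim\text{Bernoulli}\big\{\tfrac12\pm a(\tau'-\xi_i)\big\}.
$$
Let $E$ be the event that the population is exceptional and $\pi^B\in\Pi(\tau)$. Given $U$, the outcome model holds under $P_\pm$, with an intercept only. So $P_\pm(E)\le e^{-L}$.

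The likelihood ratio of $Q_\pm$ to $P_\pm$ for one individual is $1+x_i$, where
$$
x_i=\mp\frac{a\xi_i(Y_i-\mu_\pm)}{\mu_\pm(1-\mu_\pm)},\qquad \mu_\pm=\tfrac12\pm a\tau'.
$$
Here $x_i\to0$ uniformly. Under $P_\pm$, it has mean zero and second moment $4a^2\{1+o(1)\}$. Under $Q_\pm$, it follows that $\log(1+x_i)$ has mean $2a^2\{1+o(1)\}$ and variance $O(a^2)$.

The full log likelihood ratio thus has mean $(1-\eta)^2L\{1+o(1)\}$ and variance $O(L)$. Chebyshev's inequality and Lemma A1, with $x=(1-\eta)L$, give $Q_\pm(E)\to0$. By (A1),
$$
Q_\pm(\bar Y\in I)\ge1-\gamma-o(1).
$$

Since $E\{U_i(\tau'-\xi_i)\}=0$, the outcomes in Sample B are Bernoulli$(1/2)$ under both $Q_+$ and $Q_-$. The data therefore have the same law under both. It is also their law when $\pi_i^B=p$ and $Y_i\sim\text{Bernoulli}(1/2)$, in which case both models are correct.

Under $Q_\pm$, however, $\bar Y=\frac12\pm a\tau'+O_p(N^{-1/2})$, and $N^{1/2}a\tau'\to\infty$. Under the common data law, $I$ must reach above $\frac12+(1-\eta)a\tau'$ with probability at least $1-\gamma-o(1)$. The same holds for reaching below $\frac12-(1-\eta)a\tau'$. So, with probability at least $1-2\gamma-o(1)$, its half-length is at least
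$$
(1-\eta)^3\tau\{L/(2N)\}^{1/2}.
$$
Since $\eta$ is arbitrary, the theorem follows. ∎

### A3 Proof of Theorem 2

**Lower bound.** Suppose that $LN^{-2s/d}\to\infty$. Apply the construction in Appendix A2 with $c_1N^{-s/d}$ in place of $\tau$. Any two participation probabilities then differ by at most $c_1N^{-s/d}$. For small $c_1$, the separation of the $X_i$ ensures that every realisation satisfies the Hölder condition. The argument therefore gives
$$
h^*(\mathcal M_s)\ge cN^{-s/d}(L/N)^{1/2}.
$$
If $L$ is not $O(N^{2s/d})$, this applies along a subsequence and excludes root-$N$ intervals.

**Upper bound.** The Hilbert curve is a surjection $\chi:[0,1]\to[0,1]^d$ with $|\chi(u)-\chi(u')|\le C|u-u'|^{1/d}$ (see [21]). Label the individuals in increasing order of $\min\chi^{-1}(X_i)$, and read indices modulo $N$. Then $\sum_i|X_{i+1}-X_i|^d\le C$.

Under each law in $\mathcal M_s$ we have $\pi_i^B\ge c$, $1/4\le r_i\le C$ and $|r_i-r_j|\le C|X_i-X_j|^s$. Since $2s<d$, Jensen's inequality gives
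$$
\Big\{\frac1N\sum_i(r_{i+1}-r_i)^2\Big\}^{1/2}\le CN^{-s/d}. \tag{A2}
$$

Condition on the population, and put
$$
\beta^*=\Big(\sum_i\pi_i^BX_i^*X_i^{*\top}\Big)^{-1}\sum_i\pi_i^BX_i^*Y_i,\qquad e_i=Y_i-\beta^{*\top}X_i^*.
$$
The vector $\beta^*$ is bounded. Chebyshev's inequality applied to the normal equations gives $\hat\beta-\beta^*=O_p(N^{-1/2})$, and Appendix A2 gives the same rate for $\hat\alpha-\alpha^*$.

The bracketed terms in (3) are uniformly bounded and Lipschitz in the parameters near $(\alpha^*,\beta^*)$. We may therefore substitute $(\alpha^*,\beta^*)$ with error $O_p(N^{-1/2})$. By Condition A, applied given Sample B, we may then replace $R_j^A/\pi_j^A$ by 1 with an error of the same order. Call the result $\tilde\mu$, taking its residual terms to be zero if Sample B is empty.

Resampling $R_l^B$ changes $D(j)$ only for $j$ from $l+1$ up to the next member of Sample B, or for all $j$ if there is no other member. The number of such $j$ exceeds $k$ with probability at most $(1-c)^k$. The Efron–Stein inequality thus gives $\operatorname{Var}(\tilde\mu\mid\mathcal F)\le C/N$.

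For $1\le k\le N$,
$$
\Pr\{D(i+k)=i\mid\mathcal F\}=\pi_i^B\prod_{0<l<k}(1-\pi^B_{i+l}).
$$
Consequently $E(\tilde\mu\mid\mathcal F)-\bar Y=N^{-1}\sum_i(\bar w_i-1)e_i$, where
$$
\bar w_i=\sum_{k=1}^N\frac{r_i}{r_{i+k}}\,G_{ik},\qquad G_{ik}=\pi^B_{i+k}\prod_{0<l<k}(1-\pi^B_{i+l}).
$$
The $G_{ik}$ telescope: $\sum_kG_{ik}=1-\prod_l(1-\pi_l^B)$. If the selection model is correct, then $r\equiv1$, and the design bias of $\tilde\mu$ is $O\{(1-c)^N\}$ for every population.

In general, $G_{ik}\le(1-c)^{k-1}$. The triangle inequality and (A2) give
$$
\|\bar w-1\|\le(1-c)^N+CN^{-s/d}\sum_{k\ge1}k(1-c)^{k-1}\le CN^{-s/d}.
$$
Write $e=MY$, where $M$ is the residual matrix of the weighted regression. It is an orthogonal projection in the inner product weighted by $\pi^B$, so its Euclidean operator norm is bounded. If the outcome model is correct, $M\,E(Y)=0$, and the design bias is
$$
N^{-1}\{M^\top(\bar w-1)\}^\top(Y-EY).
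$$
By Hoeffding's inequality, its absolute value is at most $CN^{-s/d}(L/N)^{1/2}$ outside a set of populations of probability $\delta$. Adding the $O_p(N^{-1/2})$ terms completes the proof. ∎

### A4 Proof of Theorem 3

Conditions A and B give $\omega_i\asymp1/f$ and $V_*\asymp1/n$. The requirement $p_iU_i\le1$ implies $\tau^2\le EU_i^2\le1/(cf)$, so $L\to\infty$. Also $n\tau^2\ge f\tau^2L\to\infty$.

**Step 1: alternative laws.** Fix a real $t$; constants below may depend on it. Define
$$
\theta_i=\frac{t\,\omega_i}{NV_*^{1/2}}=O(n^{-1/2}),\qquad \ell_i=\frac{\exp(\theta_iY_i)}{E_0\{\exp(\theta_iY_i)\mid R_i^B=0\}}.
$$
Let $Q_t$ be the product law whose $i$th factor has density
$$
\psi_i=1+(1-p_i)(\ell_i-1)\Big(1-\frac{U_i-1}{\tau^2}\Big) \tag{A3}
$$
with respect to the corresponding factor of $P_\tau$. Since $|U_i-1|/\tau^2\le\max(1/\tau,2)$ and $n\tau^2\to\infty$, we have $\psi_i\to1$ uniformly. Its mean is one because $E_0\{(1-p_i)(\ell_i-1)\}=0$. So it is a density for large $N$.

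Averaging over $U_i$, and using $E[U_i\{1-(U_i-1)/\tau^2\}]=0$, gives
$$
E_U(p_iU_i\psi_i)=p_i,\qquad E_U\{(1-p_iU_i)\psi_i\}=(1-p_i)\ell_i .
$$
Thus the sampling indicators and all the Sample B records have the same joint law for every $t$. Given these, the individuals outside Sample B are independent, with their null conditional laws reweighted by $\ell_i$.

**Step 2: coverage transfers to $Q_t$.** KL is additive over individuals and is bounded above by chi-squared divergence. In case (i), (A3) gives
$$
\mathrm{KL}(Q_t\|P_\tau)\le C\sum_i\theta_i^2(1+\tau^{-2})\le C\Big(\frac1f+\frac1{f\tau^2}\Big)=o(L).
$$

In case (ii), take $\theta=t/(NV_*^{1/2})$. The $i$th factor of $P_{\tau,\theta}$ has density $\ell_i'=\exp(\theta_iY_i)/E_0\exp(\theta_iY_i)$. Since $P_0(R_i^B=1)=O(f)$, the normalising constants of $\ell_i$ and $\ell_i'$ differ by $O(f|\theta_i|)$. Moreover,
$$
\psi_i-\ell_i=-(\ell_i-1)\{p_i+(1-p_i)(U_i-1)/\tau^2\}.
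$$
Hence $|\psi_i-\ell_i'|\le C|\theta_i|(f+|U_i-1|/\tau^2)$. As $\ell_i'\to1$ uniformly,
$$
\mathrm{KL}(Q_t\|P_{\tau,\theta})\le C\Big(f+\frac1{f\tau^2}\Big)=o(L).
$$

In either case, Lemma A1 and (A1) yield
$$
\liminf_NQ_t(\bar Y\in I)\ge1-\gamma\qquad\text{for every fixed }t. \tag{A4}
$$

**Step 3: the limit experiment.** The remaining steps are a one-parameter local asymptotic argument for a finite population target; compare [6]. Let $\mu_i=E_0(Y_i\mid R_i^B=0)$ and define
$$
e_i=\frac{(1-R_i^B)(Y_i-\mu_i)}{NV_*^{1/2}},\qquad S=\sum_iR_i^A\omega_ie_i,\qquad Z=\sum_i(1-R_i^A)e_i .
$$
Both $S$ and $\bar Y-V_*^{1/2}Z$ are functions of the data. Pass to a subsequence along which
$$
\frac{1}{N^2V_*}\sum_iq_i(1-\pi_i^A)\omega_i\sigma_i^2\longrightarrow\rho\in[c,1].
$$

With $u_i=(1-R_i^B)\sigma_i^2/(N^2V_*)$, we have, in probability under each $Q_t$,
$$
\sum_iR_i^A\omega_i^2u_i\to\rho,\qquad \sum_i(1-R_i^A)\omega_iu_i\to\rho,\qquad \sum_i(1-R_i^A)u_i\to1-\rho. \tag{A5}
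$$
Indeed, the expectations have these limits because $\pi_i^A\omega_i=1-\pi_i^A$. Each sum has the form $N^{-1}\sum_i(1-R_i^B)(a_i+a_i'R_i^A/\pi_i^A)$ with bounded constants $a_i$ and $a_i'$. Its variance tends to zero by Condition A and the independence of the $R_i^B$.

By (A5) and Lindeberg's theorem, applied given the indicators, $S$ converges in law to $N(0,\rho)$ under $Q_0$. The log likelihood ratio of the data under $Q_t$ against $Q_0$ is
$$
\sum_iR_i^A(1-R_i^B)\big\{\theta_i(Y_i-\mu_i)-\tfrac12\theta_i^2\sigma_i^2+O(|\theta_i|^3)\big\}=tS-\tfrac12t^2\rho+o_p(1).
$$
The data laws are therefore contiguous [22, Example 6.5].

Given the data, $Z$ is under $Q_t$ a sum of independent, uniformly vanishing terms. The reweighted outcomes have means $\mu_i+\theta_i\sigma_i^2\{1+o(1)\}$ and variances $\sigma_i^2\{1+o(1)\}$. By (A5), the conditional law of $Z$ converges in probability to $N(t\rho,1-\rho)$, which is a point mass if $\rho=1$.

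**Step 4: the length bound.** Write the midpoint of $I$ as $\bar Y+V_*^{1/2}(W-Z)$, setting $W=0$ if $I$ is empty or unbounded. Then $W$ is a function of the data. The data have the same law under $Q_0$ and $P_0$, so by contiguity the assumed length bound also holds under $Q_t$. From (A4),
$$
\liminf_NQ_t(|W-Z|\le h)\ge1-\gamma .
$$

Take a further subsequence along which $(W,S)$ converges in law under $Q_0$ on $[-\infty,\infty]\times\mathbb R$. Le Cam's third lemma [22, Theorem 6.6] shows that the limit under $Q_t$ is the null limit reweighted by $\exp(tS-t^2\rho/2)$. By Step 3, the limit of $Z$ is an independent $N(t\rho,1-\rho)$ variable. The event $\{|W-Z|\le h\}$ is closed, so it has probability at least $1-\gamma$ under the limit law, for every $t$.

In the limit experiment, give $t$ a $N(0,K)$ prior. Given $(W,S)$, the variable $Z$ is then normal with variance
$$
v_K=1-\rho+\frac{\rho^2}{\rho+1/K}.
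$$
It follows that $1-\gamma\le2\Phi(hv_K^{-1/2})-1$, where $\Phi$ is the standard normal distribution function. Letting $K\to\infty$ gives $v_K\to1$, and so $h\ge z$. ∎

### A5 Proof of Theorem 4

Let $\eta>0$ be a small constant.

**Part (a).** Let $N_0$ be the number of individuals outside Sample B. Let $n_0$ of them belong to Sample A, with sample mean $\bar y_0$ and sample variance $\hat\sigma^2$. If $\min(n_0,N_0-n_0)<n^{1/2}$, take $I=[0,1]$. Otherwise take
$$
I=\frac1N\Big(\sum_iR_i^BY_i+N_0\bar y_0\Big)\pm(z+\eta)(\hat\sigma+\eta)\frac{N_0}N\Big(\frac1{n_0}-\frac1{N_0}\Big)^{1/2}.
$$

Given $\mathcal F$, Sample B and $n_0$, the $n_0$ individuals are a simple random sample from the $N_0$. Consider any sequence of these conditioning values with $\min(n_0,N_0-n_0)\ge n^{1/2}$. Pass to a subsequence on which the variance of the $N_0$ outcomes converges.

If the limit is positive, Hájek's theorem and the consistency of $\hat\sigma$ give limiting coverage at least $2\Phi(z+\eta)-1$. If it is zero, Chebyshev's inequality gives limiting coverage one. So coverage is at least $1-\gamma$ for all populations when $N$ is large.

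Under $P_0$, both $N_0/N$ and $n_0/n$ equal $q_1+o_p(1)$, and $\hat\sigma=\sigma_1+o_p(1)$. Since $V_*=q_1\sigma_1^2(1/n-1/N)$ and $\sigma_1^2\ge c$, the length bound holds for small $\eta$.

**Part (b).** Let $\hat\sigma_w^2$ be the sample variance of $Y_i-w\epsilon_i$ in Sample A. Define
$$
\hat V=\Big(\frac1n-\frac1N\Big)\hat\sigma_w^2+\frac{w^2}{N^2}\sum_iR_i^B\frac{1-p_i}{p_i^2}\epsilon_i^2,\qquad I=T_w\pm(z+\eta)(\hat V+\eta/n)^{1/2}.
$$

Fix any values of the $(X_i,Y_i)$. Bernstein's inequality and $1\le L\le N$ show that, outside a set of $U$ of probability at most $\delta$,
$$
\Big|\frac1N\sum_i(U_i-1)\epsilon_i^j\Big|\le C\Big\{\tau\Big(\frac LN\Big)^{1/2}+\frac{\tau^2L}N\Big\}=o(n^{-1/2})\qquad(j=0,1,2). \tag{A6}
$$
Since the $(X_i,Y_i)$ were arbitrary, (A6) fails with probability at most $\delta$ under every $P_{\tau,\theta}$.

Condition on a population satisfying (A6). The design bias of $T_w$ is $wN^{-1}\sum_i(U_i-1)\epsilon_i=o(n^{-1/2})$. The case $j=0$ gives $\sum_i\pi_i^B=O(n)$. Hence the design variance and $E(\hat V\mid\mathcal F)$ are $O(1/n)$, and $\hat V-E(\hat V\mid\mathcal F)=o_p(1/n)$. Using $U_i(1-U_i)\le1-U_i$ and the case $j=2$,
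$$
\operatorname{Var}(T_w\mid\mathcal F)-E(\hat V\mid\mathcal F)=\frac{w^2}{N^2}\sum_iU_i(1-U_i)\epsilon_i^2\le o(1/n).
$$

The two sums in $T_w$ are independent given $\mathcal F$. Along any sequence of such populations, take a subsequence on which $n$ times each of their variances converges. After centring and multiplication by $n^{1/2}$, each sum has a normal limit. This follows from Hájek's and Lindeberg's theorems, or from Chebyshev's inequality if the limiting variance is zero. The lower limit of the coverage is therefore at least $2\Phi(z+\eta)-1>1-\gamma$. For large $N$, no population satisfying (A6) is exceptional.

Under $P_0$, we have $n(\hat V-V_w)\to0$ in probability, and
$$
nV_w\ge c\big[\operatorname{Var}\{m(X)\}+\{(1-w)^2+w^2\}E\epsilon^2\big]\ge\tfrac c2\operatorname{Var}(Y).
$$
This is bounded away from zero by Condition B, so the length bound holds for small $\eta$. ∎

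### A6 Proof of Theorem 5

Let $R$ denote all the sampling indicators. Under $P_\tau$, the errors $\epsilon_i$ are mutually independent and independent of $(R,U)$. Define
$$
a_i(R)=N\,E(T\epsilon_i\mid R)/v_i,\qquad \bar a_i=E\{a_i(R)\}.
$$
These are the same under $P_0$ and $P_\tau$, and $a_i(R)=0$ when $Y_i$ is unobserved.

Apply Bessel's inequality with the orthonormal variables $\epsilon_i/v_i^{1/2}$, first to $T-\bar Y$ given $R$ and then to the design bias given $U$. This gives
$$
E(T-\bar Y)^2\ge\frac1{N^2}\sum_iv_iE(a_i-1)^2\ge\frac1{N^2}\sum_iv_i\operatorname{Var}(a_i),
$$
$$
b_\tau^2\ge\frac1{N^2}\sum_iv_iE\{E(a_i\mid U)-1\}^2\ge\frac1{N^2}\sum_iv_i\operatorname{Var}\{E(a_i\mid U_i)\}.
$$
The same argument under $P_0$ gives $b_0^2\ge N^{-2}\sum_iv_i(\bar a_i-1)^2$.

Put $D_i=E(a_i\mid R_i^B=1)-E(a_i\mid R_i^B=0)$, so that $E(a_i\mid R_i^B=0)=\bar a_i-p_iD_i$. The pair $(U_i,R_i^B)$ is independent of all the other indicators. Thus
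$$
E(a_i\mid U_i)=\bar a_i+p_i(U_i-1)D_i,
$$
which has variance $\kappa_ip_i(1-p_i)D_i^2$.

When $R_i^B=0$, the coefficient $a_i$ vanishes unless $R_i^A=1$. The Cauchy–Schwarz inequality then gives $\operatorname{Var}(a_i\mid R_i^B=0)\ge\omega_i(\bar a_i-p_iD_i)^2$. By the law of total variance,
$$
\operatorname{Var}(a_i)+\lambda\operatorname{Var}\{E(a_i\mid U_i)\}\ge(1-p_i)\big\{p_i(1+\lambda\kappa_i)D_i^2+\omega_i(\bar a_i-p_iD_i)^2\big\}.
$$
The right side is minimised at $D_i=\bar a_i\Delta_i$, where it equals $g_i\bar a_i^2$. Therefore
$$
E(T-\bar Y)^2+\lambda b_\tau^2\ge N^{-2}\sum_ig_iv_i\bar a_i^2 .
$$
The triangle inequality, together with the bound on $b_0^2$, gives (6).

For the stated difference estimator, $T-\bar Y=N^{-1}\sum_i(w_i-1)\epsilon_i$. We have $a_i=w_i$, $\bar a_i=1$, $D_i=\Delta_i$ and $b_0=0$, and each inequality above is an equality. ∎
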